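# Prescribed Performance Leader Following with Event-Based Broadcasting: A P-Matrix Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which directed networks, with weights of either sign, transmitter-local broadcasting can enforce prescribed performance. If the follower coupling matrix is a P-matrix, a protocol with one-bit event messages keeps every neighborhood error inside its unmodified funnel, with bounded signals and a positive minimum inter-event time. The followers are unknown strict-feedback systems with known control directions. The leaders are bounded and Lipschitz with unknown constants, the links are instantaneous and lossless, and the thresholds satisfy local inequalities. The class includes networks on which the linear consensus law is unstable. The condition is sharp for corrective control, in which no follower moves in the direction of a large error of its own: if all principal minors are nonzero and one is negative, such control fails from an open set of initial states, even with continuous global information. Running the same trigger separately on each link requires a strictly stronger condition. The sufficiency result extends to Lipschitz uniform P-functions, and hence to Nash equilibrium tracking in a class of games that need not be monotone.

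*Key words:* event-based broadcasting; prescribed performance; leader following; signed networks; P-matrices.

## 1 Introduction

Event-triggered coordination lets networked agents communicate only when their information has become too inaccurate (Dimarogonas et al., 2012). It is easiest to implement when the trigger is transmitter-local, so that each node decides from its own signals when to broadcast (Seyboth et al., 2013).

Prescribed performance control (PPC) and funnel control confine an error to an envelope that the designer fixes without a plant model (Ilchmann et al., 2002; Bechlioulis and Rovithakis, 2008, 2014). With continuous communication, PPC synchronizes unknown high-order agents over leader-rooted digraphs (Bechlioulis and Rovithakis, 2017). Event-triggered versions exist for single plants (Schaa and Berger, 2026) and for undirected networks with relative measurements (Hu et al., 2024; Xu et al., 2025). Gkesoulis et al. (2026) obtained a transmitter-local design for single integrators on leader-rooted digraphs with nonnegative weights. Their receivers absorb the jumps of held samples by widening the envelope, and the bound on this widening depends on the unknown speed of the leader.

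That work raises the question of how much is lost by transmitter-local broadcasting, in terms of the envelopes, the agents and the networks that can be handled. For corrective control, we show that no network is lost outside a set of measure zero. The envelope need not be modified, and the agents may be unknown and nonlinear. The relevant condition is that the coupling matrix $W$ be a P-matrix, meaning that all its principal minors are positive.

The closest results rely on stronger structure. Bechlioulis and Rovithakis (2017) use the M-matrix property of $W$, and Gkesoulis et al. (2026) use invariance of a convex hull. Bipartite consensus admits signed weights (Altafini, 2013; Ren et al., 2023), but on structurally balanced graphs it reduces to the cooperative case by a change of signs. Multivariable funnel control commonly assumes a sign-definite gain (Berger et al., 2021). A P-matrix need have none of these properties and may have eigenvalues with negative real part. Stabilizing diagonal gains then exist (Fisher and Fuller, 1958), but they are computed from the whole matrix.

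Our analysis has precedents outside control. Related matrix conditions govern oblique reflection in an orthant (Bernard and El Kharroubi, 1991; Williams, 1998) and boundedness of Lotka–Volterra systems (Hofbauer and Sigmund, 1998, Chapter 15). The design combines the recursive law of Bechlioulis and Rovithakis (2014) with the familiar device of running the same predictor at the sender and the receivers (Lunze and Lehmann, 2010).

There are three contributions, all for instantaneous and lossless links.

1. For every P-matrix, one-bit broadcasts enforce the unmodified funnels for unknown strict-feedback followers with known control directions and bounded Lipschitz leaders (Theorem 1).
2. Among matrices with nonzero principal minors, the P-property is also necessary for corrective control from all admissible initial states (Theorem 2). Link-wise triggering works on a strictly smaller class (Theorem 3).
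3. For single integrators with nonnegative weights or a sufficiently wide dead zone, the number of broadcasts grows at most linearly with the distance traveled by the leaders (Theorem 4). The sufficiency result also holds for Lipschitz uniform P-functions (Theorem 5).

To our knowledge, the P-matrix characterization has not been published even for continuous communication.

Section 2 states the problem and Section 3 gives the protocol. Section 4 contains the theorems and proofs, Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Absolute values and inequalities are entrywise. The principal submatrix of $M$ on an index set $S$ is $M_S$, and $\det M_\varnothing:=1$.

A square matrix $M$ is a P-matrix if and only if every $d\neq0$ has an index $k$ with $d_k(Md)_k>0$ (Fiedler and Pták, 1962). By compactness, this is equivalent to the existence of $\mu>0$ such that

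$$\max_k d_k(Md)_k\ge\mu\|d\|^2\qquad\text{for all }d. \tag{1}$$

The same reference shows that a P-matrix with nonpositive off-diagonal entries has a nonnegative inverse.

The followers form the set $\mathcal V=\{1,\dots,N\}$, the leaders form a finite set $\mathcal L$, and $\overline{\mathcal V}:=\mathcal V\cup\mathcal L$. Follower $i$ knows a real self-weight $h_i$ and real weights $a_{iq}$, $q\in\overline{\mathcal V}$, with $a_{ii}=0$. It receives the messages of $q$ whenever $a_{iq}\ne0$, without delay or loss. Set

$$H:=\operatorname{diag}(h_i),\quad A:=[a_{ij}]_{i,j\in\mathcal V},\quad B:=[a_{iq}]_{i\in\mathcal V,\,q\in\mathcal L},\quad W:=H-A.$$

### 2.2 Leader-Following Problem

Each node $q$ has a scalar output $z_q$. Follower $i$ measures its own state and obeys

$$\dot x_{i,j}=f_{i,j}(t,\bar x_{i,j})+g_{i,j}(t,\bar x_{i,j})\,x_{i,j+1},\qquad j=1,\dots,n_i. \tag{2}$$

Here $\bar x_{i,j}:=(x_{i,1},\dots,x_{i,j})$, the output is $z_i:=x_{i,1}$, and the input is $u_i:=x_{i,n_i+1}$. The single integrator $\dot z_i=u_i$ is a special case.

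**Assumption 1.** $W$ is a P-matrix.

**Assumption 2.** Every leader output is bounded and globally Lipschitz on $[0,\infty)$.

**Assumption 3.** The functions $f_{i,j}$ and $g_{i,j}$ are continuous, and locally Lipschitz in the state. For states in any compact set, and uniformly in $t\ge0$, both are bounded and $g_{i,j}$ has a positive lower bound.

The functions and constants in Assumptions 2 and 3 are not available to the nodes.

Stack the follower outputs in $z$ and the leader outputs in $z_{\mathcal L}$. The neighborhood errors are

$$e_i:=h_iz_i-\sum_{q\in\overline{\mathcal V}}a_{iq}z_q,\qquad\text{that is,}\qquad e=Wz-Bz_{\mathcal L}. \tag{3}$$

For nonsingular $W$, they vanish exactly at the target $z^\star:=W^{-1}Bz_{\mathcal L}$.

With one leader and $h_i=\sum_qa_{iq}$, the target is consensus on the leader's output. If the weights are also nonnegative, Assumption 1 is equivalent to the usual leader-rooted spanning tree condition. In affine formation control (Lin et al., 2016) and in network games (Parise and Ozdaglar, 2019), the weights define the target, so their signs cannot be chosen freely.

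Each follower has a performance function

$$\rho_i(t):=(\rho_i^0-\rho_i^\infty)\exp(-\lambda_it)+\rho_i^\infty,\qquad \rho_i^0>\rho_i^\infty>0,\quad\lambda_i>0.$$

Given $|e_i(0)|<\rho_i^0$, the objective is to achieve

$$|e_i(t)|<\rho_i(t)\qquad\text{for all }i\in\mathcal V,\ t\ge0, \tag{4}$$

with bounded signals and transmitter-local triggers.

## 3 Control Design

A *barrier* is an odd, nondecreasing, locally Lipschitz and unbounded function $\phi:(-1,1)\to\mathbb R$. An example is $\phi(\xi)=\xi/(1-|\xi|)$. Fix any barrier.

We begin with the broadcasting mechanism. Node $q$ has a threshold $c_q>0$ and a slope unit $v_q>0$, both known to its receivers. The node and its receivers all maintain the same piecewise linear reconstruction $w_q$ of $z_q$. Its slope is set by a held integer $\hat\zeta_q$:

$$\dot w_q=v_q\hat\zeta_q,\qquad \zeta_q:=\phi\Big(\frac{z_q-w_q}{c_q}\Big). \tag{5}$$

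At $t_q^0=0$, the node sends a value $w_q(0)$ with $|w_q(0)-z_q(0)|<c_q$, together with $\hat\zeta_q(0):=\lfloor\zeta_q(0)\rfloor$. Later broadcasts occur at

$$t_q^{\ell+1}:=\inf\{t>t_q^\ell:\ |\zeta_q(t)-\hat\zeta_q(t_q^\ell)|\ge1\}, \tag{6}$$

and at these instants $\hat\zeta_q$ is reset to $\zeta_q$. Each reset changes $\hat\zeta_q$ by $\pm1$, so the message is one bit. Taking $\hat\zeta_q$ right-continuous and using that it is an integer, we have at all times

$$|\zeta_q-\hat\zeta_q|<1,\qquad \zeta_q\hat\zeta_q\ge0,\qquad \zeta_q=0\ \Rightarrow\ \hat\zeta_q=0. \tag{7}$$

Follower $i$ forms a reconstructed error, a mismatch budget and an inner funnel:

$$\hat e_i:=h_iz_i-\sum_qa_{iq}w_q,\qquad \Delta_i:=\sum_q|a_{iq}|c_q,\qquad \hat\rho_i:=\rho_i-\Delta_i. \tag{8}$$

With arbitrary gains $\kappa_{i,j}>0$, its control law is

$$\xi_{i,1}:=\frac{\hat e_i}{\hat\rho_i},\qquad \alpha_{i,j}:=-\kappa_{i,j}\phi(\xi_{i,j}),\qquad \xi_{i,j}:=\frac{x_{i,j}-\alpha_{i,j-1}}{\rho_{i,j}}\ \ (2\le j\le n_i),\qquad u_i:=\alpha_{i,n_i}. \tag{9}$$

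The design is called *admissible* if the thresholds, the initial messages and the constants $\rho_{i,j}$ satisfy

$$\Delta_i\le\rho_i^\infty/2,\qquad |\hat e_i(0)|<\hat\rho_i(0),\qquad \rho_{i,j}>|x_{i,j}(0)-\alpha_{i,j-1}(0)|. \tag{10}$$

**Remark 1.** The second inequality in (10) follows from $|e_i(0)|+2\Delta_i<\rho_i^0$. Thus every initial state inside the funnels has admissible designs. Each inequality involves only one follower and its in-neighbors.

**Remark 2.** The trigger (6) uses the transmitter's output, its own past messages and the elapsed time. This is slightly more than in Gkesoulis et al. (2026), where a constant sample is held. It uses no neighbor data and no control input. Since $w_q$ is continuous, receptions cause no jumps in $\hat e_i$.

## 4 Stability and Performance Analysis

### 4.1 Sufficiency of the P-Matrix Condition

**Theorem 1.** *Let Assumptions 1–3 hold. For every admissible design, the closed loop (2), (5), (6), (9) has a unique solution, defined for all $t\ge0$, with the following properties.*

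*(i) The bounds (4) hold. Consequently, $|z(t)-z^\star(t)|\le|W^{-1}|\rho(t)$, where $\rho:=\operatorname{col}(\rho_1,\dots,\rho_N)$.*

*(ii) All states, inputs, reconstructions and held integers are bounded.*

*(iii) There is $\tau>0$ such that consecutive broadcasts of any one node are at least $\tau$ apart.*

The proof treats each reconstruction as an additional agent with its own funnel. Let $w:=\operatorname{col}(w_q)_{q\in\overline{\mathcal V}}$, with the followers listed first, and define

$$\chi:=\operatorname{col}(z,w),\qquad \varepsilon:=\operatorname{col}\big(\hat e,(w_q-z_q)_q\big),\qquad r:=\operatorname{col}\big(\hat\rho,(c_q)_q\big).$$

Then

$$\varepsilon=M\chi-\operatorname{col}(0,0,z_{\mathcal L}),\qquad M:=\begin{bmatrix}H&-A&-B\\-I&I&0\\0&0&I\end{bmatrix}. \tag{11}$$

The first lemma shows that this enlargement preserves the P-property.

**Lemma 1.** *If $W$ is a P-matrix, then so is $M$.*

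**Proof.** By block triangularity, the leader coordinates do not affect any principal minor. Consider the minor on the coordinates $z_i$, $i\in S$, and $w_j$, $j\in R$, where $S,R\subseteq\mathcal V$. Taking the Schur complement of the identity block, it equals $\det(H-AJ)_S$, where $J$ is the diagonal indicator matrix of $R$.

A column $j\in S\setminus R$ of this matrix contains only the diagonal entry $h_j$. The minor is therefore

$$\det W_{S\cap R}\prod_{j\in S\setminus R}h_j,$$

which is positive because $h_j=W_{jj}>0$. ∎

The second lemma takes the place of a Lyapunov function. Its scale factor $\beta$ equals one everywhere except in Theorem 5(b).

**Lemma 2.** *Let $t_{\max}\le\infty$. Let $\chi,\varepsilon,r:[0,t_{\max})\to\mathbb R^n$ be locally absolutely continuous, with $|\varepsilon_k|<r_k$ for all $k$. Let $\beta$ be positive, continuous and nonincreasing. Suppose that the following hold, with all constants positive.*

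*(a) Each $r_k$ is $\nu$-Lipschitz, and $\underline r\beta\le r_k\le\bar r\beta$.*

*(b) Almost everywhere, $\dot\chi_k=-\gamma_k(t)\phi(\varepsilon_k/r_k)+\omega_k(t)$, where $\underline\gamma\le\gamma_k\le\bar\gamma$ and $|\omega_k|\le\bar\omega$.*

*(c) For all $s<t$, with $d:=\chi(t)-\chi(s)$, there is $p\in\mathbb R^n$ such that*

$$\|\varepsilon(t)-\varepsilon(s)-p\|\le\nu(t-s),\qquad\|p\|\le\Lambda\|d\|,\qquad\max_kd_kp_k\ge\mu\|d\|^2.$$

*Then $\sup_{k,t}|\varepsilon_k(t)|/r_k(t)<1$.*

**Proof.** We may assume $\Lambda\ge\mu$. Define the margins $m_k:=(r_k-|\varepsilon_k|)/\beta>0$. By (a),

$$1-m_k/\underline r\ \le\ |\varepsilon_k|/r_k\ \le\ 1-m_k/\bar r. \tag{12}$$

Let $m_{(1)}\le\dots\le m_{(n)}$ be the ordered margins, which are continuous in time, and put $m_{(n+1)}:=\infty$. By downward induction on $j$, we construct constants $0<\delta_1<\dots<\delta_{n+1}$ such that $m_{(j)}\ge\delta_j$ on $[0,t_{\max})$. The case $j=1$ and (12) then prove the lemma.

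*Choice of constants:* Start with $\delta_{n+1}:=\min\{\underline r,m_{(1)}(0)\}$. Suppose that the claim holds for $j+1$, and set

$$U:=\bar\gamma\phi(1-\delta_{j+1}/\bar r)+\bar\omega.$$

Since $\phi$ is unbounded, there is $\theta\in(0,\delta_{j+1})$ with

$$U':=\underline\gamma\phi(1-\theta/\underline r)-\bar\omega>\max\{\Lambda U,4\nu\}/\mu.$$

Put $\delta_j:=\mu\theta/(4\Lambda)$.

*Separation of fast and slow coordinates:* Suppose that $m_{(j)}(t)<\delta_j$ for some $t$. Since $m_{(j)}(0)>\theta$, there is a last time $s<t$ with $m_{(j)}(s)=\theta$. Throughout $[s,t]$, exactly $j$ margins are at most $\theta$, and all others are at least $\delta_{j+1}$. By continuity, the set $S$ of the former is constant.

By (12), each $\varepsilon_k$ with $k\in S$ has a constant sign $\sigma_k\in\{-1,1\}$ on $[s,t]$. Integrating (b) gives

$$-\sigma_kd_k\ge U'(t-s)\quad(k\in S),\qquad |d_k|\le U(t-s)\quad(k\notin S).$$

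In particular, $\|d\|\ge U'(t-s)>0$. The choice of $U'$ now yields

$$|d_k|<\mu\|d\|/\Lambda\quad(k\notin S),\qquad 2\nu(t-s)\le\mu\|d\|/2. \tag{13}$$

*The displacement is small:* By (c), some $k$ satisfies $d_kp_k\ge\mu\|d\|^2$. Then $|d_k|\ge\mu\|d\|/\Lambda$, so $k\in S$ by (13). Moreover, $p_k$ has the sign of $d_k$, and hence $-\sigma_kp_k\ge\mu\|d\|$. Since $\beta m_k=r_k-\sigma_k\varepsilon_k$ and $m_k(t)<\delta_j$,

$$\beta(t)\delta_j>\beta(t)m_k(t)-\beta(s)m_k(s)\ge\mu\|d\|-2\nu(t-s)\ge\mu\|d\|/2. \tag{14}$$

*Contradiction:* Choose $l\in S$ with $m_l(s)=\theta$. Using $\beta(s)\ge\beta(t)$, then (a), (c), (13) and (14), we obtain

$$\beta(t)(\theta-\delta_j)<\beta(s)m_l(s)-\beta(t)m_l(t)\le(\Lambda+\mu/2)\|d\|<(2\Lambda/\mu+1)\beta(t)\delta_j.$$

Thus $\theta<(2\Lambda/\mu+2)\delta_j\le\theta$, which is impossible. ∎

**Proof of Theorem 1.** *Maximal solution:* Let $\Omega$ be the relatively open set of triples $(t,x,w)$ at which all $|\xi_{i,j}|<1$ and all $|z_q-w_q|<c_q$. The initial point lies in $\Omega$ by admissibility.

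With the held integers fixed, the vector field is continuous on $\Omega$ and locally Lipschitz in the state. Initially and after each event, $|\zeta_q-\hat\zeta_q|<1$ for every $q$, so the next event occurs strictly later. Concatenation gives a unique maximal solution in $\Omega$ on some interval $[0,t_{\max})$, with finitely many events on compact subintervals. If $t_{\max}<\infty$, then either events accumulate at $t_{\max}$ or the solution leaves every compact subset of $\Omega$. The bounds below are uniform on $[0,t_{\max})$.

*Performance bounds:* By (8), $|e_i|\le|\hat e_i|+\Delta_i<\rho_i$. Hence $z=W^{-1}(e+Bz_{\mathcal L})$ is bounded, and so is $w$.

*Distance from the funnel boundaries:* Equations (2), (5) and (9) give

$$\dot z_i=-g_{i,1}\kappa_{i,1}\phi(\hat e_i/\hat\rho_i)+f_{i,1}+g_{i,1}\rho_{i,2}\xi_{i,2},$$

$$\dot w_q=-v_q\phi\big((w_q-z_q)/c_q\big)+v_q(\hat\zeta_q-\zeta_q),$$

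where the term containing $\xi_{i,2}$ is absent if $n_i=1$. By Assumption 3, the boundedness of $z$, and (7), hypothesis (b) of Lemma 2 holds.

Hypothesis (a) holds with $\beta=1$, since $\hat\rho_i\ge\rho_i^\infty/2$. Hypothesis (c) holds with $p=Md$, by (1), (11), Lemma 1 and Assumption 2. Therefore all ratios $\varepsilon_k/r_k$ stay in a compact subset of $(-1,1)$.

*Inter-event times:* It follows that $\dot\chi$ is bounded, so the ratios $\varepsilon_k/r_k$ are Lipschitz in time. Thus $\zeta_q$ and $\alpha_{i,1}$ are bounded and Lipschitz. Between two consecutive post-initial broadcasts of $q$, the signal $\zeta_q$ changes by one. Their separation is therefore bounded below by a positive constant. The first event time of each node is also positive, which gives (iii).

*Remaining states:* Let $2\le j\le n_i$. Suppose that $\bar x_{i,j-1}$ is bounded and that $\alpha_{i,j-1}$ is bounded and Lipschitz. Then $x_{i,j}=\alpha_{i,j-1}+\rho_{i,j}\xi_{i,j}$ is bounded, and

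$$\dot x_{i,j}=-g_{i,j}\kappa_{i,j}\phi(\xi_{i,j})+f_{i,j}+g_{i,j}\rho_{i,j+1}\xi_{i,j+1},$$

with the last term absent if $j=n_i$.

Apply Lemma 2 in dimension one, with state $x_{i,j}$, error $x_{i,j}-\alpha_{i,j-1}$, radius $\rho_{i,j}$ and $p=d$. It shows that $\xi_{i,j}$ stays in a compact subset of $(-1,1)$. Hence $\dot x_{i,j}$ is bounded, and $\alpha_{i,j}$ is bounded and Lipschitz. Induction on $j$ proves (ii).

*Completeness:* If $t_{\max}$ were finite, there would be finitely many events and the solution would remain in a compact subset of $\Omega$. Thus $t_{\max}=\infty$. Finally, $z-z^\star=W^{-1}e$ completes (i). ∎

**Remark 3.** The unknown data affect the input bounds and $\tau$, but not the envelope (4). The constants obtained from Lemma 2 are conservative. For $\phi(\xi)=\xi/(1-|\xi|)$, each induction step loses a constant factor, so the certified margin is exponentially small in the number of nodes.

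### 4.2 Necessity and the Role of Broadcasting

Call a locally absolutely continuous trajectory *corrective* if, for every $i$,

$$e_i\dot z_i\le0\quad\text{almost everywhere on }\{t:\ |e_i(t)|\ge\rho_i(t)/2\}. \tag{15}$$

This restricts only the direction of motion. The speeds may be chosen centrally and with full knowledge of the network. For single integrators, standard PPC and funnel laws with known control direction are corrective.

Define three sets of real $N\times N$ matrices $W$.

- $\mathcal P$ is the set of P-matrices.
- $\mathcal B$ is the set on which the broadcasting protocol succeeds. That is, for all $B$, all data satisfying Assumptions 2 and 3, and all admissible designs, the solution is complete and satisfies (4), (ii) and (iii).
- $\mathcal C$ is the set on which corrective control can succeed when the leaders rest at the origin. That is, for all performance functions, every $z(0)$ with $|e(0)|<\rho(0)$ starts some corrective trajectory satisfying (4).

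**Theorem 2.** *The inclusions $\mathcal P\subseteq\mathcal B\subseteq\mathcal C$ hold, and every matrix in $\mathcal C\setminus\mathcal P$ has a zero principal minor. Moreover, $\mathcal P$ is the interior of both $\mathcal B$ and $\mathcal C$.*

The proof uses the following obstruction.

**Lemma 3.** *Let $M$ be any nonsingular square matrix with a negative principal minor. Then $y^T(M+D)=0$ for some $y\ne0$ and some diagonal $D\ge0$.*

*Let $r_k\ge\underline r>0$ be continuously differentiable and nonincreasing, with $r_k(1)<r_k(0)$ for some $k$ such that $y_k\ne0$. Then there is a nonempty open set of points $\chi(0)$ with $|M\chi(0)|<r(0)$ from which no absolutely continuous path on $[0,1]$ satisfies, for $\varepsilon:=M\chi$ and all $k$, both*

$$|\varepsilon_k|<r_k\qquad\text{and}\qquad\varepsilon_k\dot\chi_k\le0\ \text{ almost everywhere on }\{|\varepsilon_k|\ge r_k/2\}.$$

**Proof.** Let $\det M_S<0$, and let $J$ be the diagonal indicator matrix of the complement of $S$. The polynomial $s\mapsto\det(M+sJ)$ has leading coefficient $\det M_S$. For large $s$ we thus have $\det(M+sJ)<0<\det(M+sI)$. Some $D$ on the segment from $sJ$ to $sI$ makes $M+D$ singular, which provides $y$.

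Put $\sigma_k:=\operatorname{sgn}y_k$ and define

$$V:=\sum_k|y_k|(r_k-\sigma_k\varepsilon_k),\qquad \eta:=\min\Big\{\frac{\underline r}{2}\min_{y_k\neq0}|y_k|,\ \sum_k|y_k|\big(r_k(0)-r_k(1)\big)\Big\}>0.$$

Inside the funnels, every term of $V$ with $y_k\ne0$ is positive. Since $M$ is nonsingular, the initial points inside the funnels with $V(0)<\eta$ form a nonempty open set.

Suppose that a path with the stated properties starts in this set. While $V<\eta$, we have $\sigma_k\varepsilon_k>r_k/2$ whenever $y_k\neq0$, and hence $y_k\dot\chi_k\le0$. Since $y^TM=-y^TD$,

$$\dot V=\sum_k|y_k|\dot r_k+\sum_kD_{kk}y_k\dot\chi_k\le\sum_k|y_k|\dot r_k\le0.$$

Thus $V<\eta$ persists. Integration gives $V(1)\le V(0)-\eta<0$, a contradiction. ∎

**Proof of Theorem 2.** *Inclusions:* Theorem 1 gives $\mathcal P\subseteq\mathcal B$. For $W\in\mathcal B$, run the protocol on single integrators with an admissible design, which exists by Remark 1. If $|e_i|\ge\rho_i/2$, then $|e_i|\ge\Delta_i\ge|e_i-\hat e_i|$. Hence $e_i\hat e_i\ge0$ and $e_i\dot z_i\le0$. The trajectory is corrective, so $W\in\mathcal C$.

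*Negative minors:* Lemma 3, applied with $M=W$ and $r=\rho$, shows that no nonsingular matrix with a negative principal minor belongs to $\mathcal C$. This proves the assertion about $\mathcal C\setminus\mathcal P$.

*Interior:* The set $\mathcal P$ is open. If $W\notin\mathcal P$, choose a minimal set $S$ with $\det W_S\le0$. The derivative of $\det(W_S-sI)$ at $s=0$ is minus the sum of the principal minors of $W_S$ of order $|S|-1$. It is negative by minimality. For all sufficiently small $s>0$, the matrix $W-sI$ therefore has a negative principal minor and is nonsingular. Hence $W$ is not an interior point of $\mathcal C$. ∎

Lemma 1 depends on all receivers of a node sharing one reconstruction. To see the effect of dropping this, consider the *link-wise protocol*. Each link from $q$ to $i$ runs its own copy of (5) and (6), with its own threshold $c_{iq}$, slope unit, initial message and reconstruction $w_{iq}$. In (8), $w_{iq}$ and $c_{iq}$ replace $w_q$ and $c_q$.

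For a set $\mathcal F$ of links, let $W^{\mathcal F}$ be obtained from $W$ by setting to zero the off-diagonal entries of all links outside $\mathcal F$.

**Theorem 3.** *(a) If every $W^{\mathcal F}$ is a P-matrix and Assumptions 2 and 3 hold, the conclusions of Theorem 1 hold for every admissible link-wise design, with (iii) read link by link.*

*(b) Suppose that $W$ is nonsingular and some $W^{\mathcal F}$ has a negative principal minor. Take single-integrator followers, leaders resting at the origin, and any barrier, gains, slope units and thresholds with $\Delta_i\le\rho_i^\infty/2$. Then, for a nonempty open set of admissible initial outputs and reconstructions, the link-wise solution exists only for a finite time, and its inputs or reconstruction slopes are unbounded.*

**Proof.** The matrix in (11) is replaced by

$$M=\begin{bmatrix}H&-C\\-E&I\end{bmatrix}.$$

For the link from $q$ to $i$, the corresponding column of $C$ has the single entry $a_{iq}$ in row $i$. The corresponding row of $E$ selects $z_q$ if $q$ is a follower and is zero otherwise. By the Schur complement, the principal minor of $M$ on a set $S$ of followers and a set $\mathcal F$ of links is $\det(W^{\mathcal F})_S$.

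In case (a), $M$ is therefore a P-matrix. The proof of Theorem 1 then applies with links in place of transmitters.

In case (b), $\det M=\det W\neq0$ and $M$ has a negative principal minor. Let $y$ and $D$ be given by Lemma 3. If all follower components of $y$ vanished, the link columns would give $y_k(1+D_{kk})=0$, forcing $y=0$. So $y$ has a nonzero follower component, and the corresponding radius $\hat\rho_i$ is strictly decreasing.

For single integrators, (5), (7) and (9) imply that every coordinate satisfies

$$\varepsilon_k\dot\chi_k\le0,\qquad\text{and}\qquad\dot\chi_k=0\ \text{ whenever }\ \phi(\varepsilon_k/r_k)=0. \tag{16}$$

Lemma 3 now gives an open set of admissible initial values whose solutions do not extend to $[0,1]$. If their inputs and slopes were bounded, all ratios $\varepsilon_k/r_k$ would stay in a compact subset of $(-1,1)$. The inter-event and completeness steps in the proof of Theorem 1 would then make the solution complete, a contradiction. ∎

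**Remark 4.** For nonnegative weights, deleting links preserves the P-property, so the two protocols have the same range. Example 2 shows that they differ for signed weights, even when $W$ is symmetric positive definite.

### 4.3 Number of Broadcasts

Theorem 1 bounds the broadcast rate but does not exclude persistent oscillations inside the funnels. The next result ties the traffic to the distance traveled by the leaders,

$$\mathcal T(t):=\sum_{q\in\mathcal L}\int_0^t|\dot z_q|.$$

It is a counterpart of the oscillation inequalities for reflected paths (Bernard and El Kharroubi, 1991; Williams, 1998).

**Theorem 4.** *Consider the setting of Theorem 1 with single-integrator followers. There is $\delta^*\in(0,1)$, depending only on the weights, performance functions and thresholds, with the following property. If either*

*(a) all $a_{iq}\ge0$, or*

*(b) $\phi$ vanishes on $[-1+\delta^*,1-\delta^*]$,*

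*then each node broadcasts at most $C_0(1+\mathcal T(t))$ times on $[0,t]$, where $C_0$ may depend on the solution but not on $t$. In particular, if the leaders come to rest, the total number of broadcasts is finite.*

**Proof.** The number of post-initial broadcasts of $q$ is at most one plus the total variation of $\zeta_q$. By the proof of Theorem 1, $\phi$ is evaluated only on a compact set, where it is Lipschitz. It therefore suffices to bound

$$V(s,t):=\max_k\int_s^t|\dot\chi_k|$$

for $s=0$ by a constant multiple of $1+\mathcal T(t)$. We use the matrix $M$ of (11) and property (16), which holds for the broadcasting protocol as well.

*Nonnegative weights:* The off-diagonal entries of $M$ are nonpositive. By (16), almost everywhere

$$\frac{d}{dt}|\varepsilon_k|\le-(M|\dot\chi|)_k+\dot{\mathcal T}.$$

Integrating and using $M^{-1}\ge0$ gives $\int_0^t|\dot\chi|\le M^{-1}\big(|\varepsilon(0)|+\mathcal T(t)\mathbf 1\big)$.

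*Dead zone:* Let $n$ be the order of $M$, let $\mu$ be its constant in (1), and let $\underline r\le r_k\le\bar r$ with $\underline r>0$. Set

$$K:=2+2\|M\|/\mu,\qquad\delta_0:=\underline r/K^{n+1},\qquad\delta^*:=\delta_0/\bar r.$$

Write $m_k:=r_k-|\varepsilon_k|$. By (b) and (16), coordinate $k$ is at rest whenever $m_k\ge\delta_0$. The nondecreasing function

$$R(t):=\mathcal T(t)+\sum_i\big(\rho_i^0-\rho_i(t)\big)$$

accounts for the leaders and the shrinking funnels. Over $[s,t]$, these change any margin by at most $R(t)-R(s)$.

Fix $t$. Among the $n+1$ intervals $(\delta_0K^j,\delta_0K^{j+1}]$, $j=0,\dots,n$, at least one contains none of the numbers $m_k(t)$. Call it $(\theta,K\theta]$, so that $\delta_0\le\theta$ and $K\theta\le\underline r$. If $V(0,t)\ge2\underline r/\mu$, choose $s<t$ with $V(s,t)=2\theta/\mu$. We claim that

$$R(t)-R(s)\ge\theta. \tag{17}$$

Suppose not. Then, on $[s,t]$, each margin differs from its final value by less than $2\|M\|\theta/\mu+\theta=(K-1)\theta$. There are two kinds of coordinates.

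- If $m_k(t)>K\theta$, then $m_k>\delta_0$ throughout, so $\chi_k$ does not move.
- If $m_k(t)\le\theta$, then $m_k<\underline r$ throughout. Thus $\varepsilon_k$ has a constant sign $\sigma_k$, and $\sigma_k\chi_k$ is nonincreasing.

Hence $d:=\chi(t)-\chi(s)$ has norm $2\theta/\mu$. The index $k$ provided by (1) has $d_k\neq0$, so it is of the second kind, and $-\sigma_k(Md)_k\ge2\theta$. This gives $m_k(t)>m_k(s)+2\theta-\theta>\theta$, a contradiction.

By (17), $V(s,t)\le(2/\mu)(R(t)-R(s))$. Repeat the construction backward from $s$. Each step uses at least $\delta_0$ of the finite quantity $R(t)$, so the process stops at some $s'$ with $V(0,s')<2\underline r/\mu$. Summation yields $V(0,t)\le(2/\mu)(R(t)+\underline r)$. ∎

Unlike the design in Theorem 1, the choice of dead zone in (b) depends on the whole matrix $W$.

### 4.4 Nonlinear Couplings and Nash Equilibria

Replace (3) by $e_i:=F_i(z,z_{\mathcal L})$, and Assumption 1 by the following.

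**Assumption 4.** Each $F_i$ is globally Lipschitz in $z_q$ with constant $L_{iq}$, for every $q\in\overline{\mathcal V}$. Follower $i$ knows $F_i$ and these constants, and it receives from every $q\ne i$ with $L_{iq}>0$. Moreover, $F$ is a uniform P-function: for some unknown $\mu_F>0$ and all $z,z',z_{\mathcal L}$,

$$\max_i\,(z_i-z_i')\big(F_i(z,z_{\mathcal L})-F_i(z',z_{\mathcal L})\big)\ge\mu_F\|z-z'\|^2. \tag{18}$$

A continuous uniform P-function on $\mathbb R^N$ has exactly one zero (Facchinei and Pang, 2003, Section 3.5). Let $z^\star(t)$ be the zero of $F(\cdot,z_{\mathcal L}(t))$. In the protocol, replace the first two definitions in (8) by

$$\hat e_i:=F_i(w)+z_i-w_i,\qquad\Delta_i:=c_i+\sum_qL_{iq}c_q. \tag{19}$$

**Theorem 5.** *Let Assumptions 2–4 hold, and take any admissible design based on (19).*

*(a) The conclusions of Theorem 1 hold, with the tracking bound replaced by $\|z(t)-z^\star(t)\|\le\|\rho(t)\|/\mu_F$.*

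*(b) Suppose that all $n_i=1$. Let $\beta$ be positive, nonincreasing and globally Lipschitz, with $\beta(0)=1$. Use $\beta c_q$ and $\beta\hat\rho_i$ in place of $c_q$ and $\hat\rho_i$ in (5) and (9). Then the solution is unique and complete, property (ii) holds, bounded intervals contain finitely many events, and*

$$\|z(t)-z^\star(t)\|\le\beta(t)\|\rho(t)\|/\mu_F.$$

**Proof.** *A priori bounds:* Put $\beta=1$ in case (a). On the maximal interval, (19) gives $|e_i|\le|\hat e_i|+\beta\Delta_i<\beta\rho_i$. Inequality (18) yields $\|z-z^\star\|\le\|e\|/\mu_F$ and $\|z^\star\|\le\|F(0,z_{\mathcal L})\|/\mu_F$. This proves the tracking bounds on that interval and shows that $z$ and $w$ are bounded.

*The enlarged map:* Split $w=\operatorname{col}(w_{\mathcal V},w_{\mathcal L})$. Then $\varepsilon=G(\chi)-\operatorname{col}(0,0,z_{\mathcal L})$, where

$$G(\chi):=\operatorname{col}\big(F(w)+z-w_{\mathcal V},\ w_{\mathcal V}-z,\ w_{\mathcal L}\big).$$

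The map $G$ is Lipschitz. We show that it is a uniform P-function.

Take two distinct values of $\chi$. Divide their difference, and the corresponding difference of $F(w)$, by the norm of the former. Denote the results by $(d^z,d^w,d^{\mathcal L})$ and $d^F$. With $L:=\max_i\sum_qL_{iq}$, they lie in the compact set defined by

$$\|(d^z,d^w,d^{\mathcal L})\|=1,\qquad\|d^F\|\le L\|(d^w,d^{\mathcal L})\|,\qquad\max_id_i^wd_i^F\ge\mu_F\|d^w\|^2-L\|d^w\|\|d^{\mathcal L}\|.$$

It suffices to show that, at each point of this set, at least one of the numbers

$$d_i^z(d_i^F+d_i^z-d_i^w),\qquad d_i^w(d_i^w-d_i^z),\qquad(d_q^{\mathcal L})^2$$

is positive. Suppose that none is. Then $d^{\mathcal L}=0$. If also $d^w=0$, then $d^F=0$ and hence $d^z=0$, which is excluded.

So $d^w\ne0$, and some $i$ has $d_i^wd_i^F>0$. Since $d_i^w(d_i^z-d_i^w)\ge0$, both $d_i^z$ and $d_i^F+d_i^z-d_i^w$ have the strict sign of $d_i^w$. Their product is positive, a contradiction.

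*Conclusion:* Hypothesis (c) of Lemma 2 now holds with $p=G(\chi(t))-G(\chi(s))$, and the other two hypotheses hold as before. In case (a), the rest of the proof of Theorem 1 is unchanged.

In case (b), the ratios $\varepsilon_k/r_k$ stay in a compact subset of $(-1,1)$, so the inputs, the held integers and $\dot\chi$ are bounded. On bounded intervals $\beta$ has a positive lower bound, and therefore each $\zeta_q$ is Lipschitz there. Events cannot accumulate, and the completeness argument applies. ∎

**Remark 5.** Let follower $i$ minimize a differentiable cost $J_i(z,z_{\mathcal L})$ over $z_i\in\mathbb R$, and put $F_i:=\partial J_i/\partial z_i$. Under Assumption 4, $J_i$ is strictly convex in $z_i$, and $z^\star$ is the unique Nash equilibrium. Theorem 5 tracks it although no player knows another player's cost. If $\beta\to0$ in part (b), tracking is asymptotically exact with bounded inputs, but no uniform inter-event time is claimed.

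Equilibrium seeking usually relies on diagonal dominance or monotonicity (Frihauf et al., 2012; Gadjov and Pavel, 2019), whereas (18) is mainly used as a uniqueness condition (Parise and Ozdaglar, 2019). The impossibility theorem of Hart and Mas-Colell (2003) concerns stationary dynamics and does not apply to this time-varying protocol.

## 5 Examples

The following examples are checked by direct calculation. No simulations are reported.

**Example 1 (an unstable network).** Take one leader $z_0$ and three followers on a directed cycle, with indices modulo three and

$$e_i=z_i+3z_{i-1}-4z_0,\qquad W=\begin{bmatrix}1&0&3\\3&1&0\\0&3&1\end{bmatrix}.$$

Here the predecessor of follower 1 is follower 3, and the target is consensus on $z_0$. The principal minors of orders one and two equal $1$, and $\det W=28$. Thus $W$ is a P-matrix.

Its eigenvalues are $4$ and $-\tfrac12\pm\tfrac{3\sqrt3}{2}\mathrm i$. The law $\dot z=-\kappa e$ is therefore unstable for every $\kappa>0$, and no positive definite $P$ makes $PW+W^TP$ positive definite. Nevertheless, Theorem 1 enforces the funnels for arbitrary gains. For single integrators with the dead zone of Theorem 4, the network eventually falls silent after the leader stops.

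The errors are also the marginal costs of the game $J_i=e_i^2/2$. This game is not monotone, because $(W+W^T)/2$ has the eigenvalue $-1/2$.

**Example 2 (broadcasting succeeds and link-wise triggering fails).** Let

$$W=\begin{bmatrix}5&4&4\\4&5&4\\4&4&5\end{bmatrix},\qquad W^{\mathcal F}=\begin{bmatrix}5&4&4\\4&5&0\\4&0&5\end{bmatrix}.$$

The matrix $W$ is symmetric with eigenvalues $13,1,1$, so Theorem 1 applies. However, $\det W^{\mathcal F}=-35$. By Theorem 3(b), the link-wise protocol breaks down in finite time from an open set of admissible initial outputs and reconstructions. This happens for all gains, however small the thresholds are.

## 6 Conclusion

Over ideal links, transmitter-local one-bit broadcasts enforce unmodified performance bounds for unknown strict-feedback followers on every P-matrix network. Apart from matrices with a zero principal minor, no corrective controller can handle a larger class of networks from all admissible initial states, even with continuous global information. Sharing one reconstruction among all receivers is essential to this protocol, since its link-wise version fails on some P-matrices. Matrices with a zero principal minor are not classified individually here, and non-corrective laws, delays and packet losses are outside the scope of the results.
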